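# How Far from Normal Must Independent Components Be? The Exact Boundary for Estimating the Unmixing Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The independent component model is identifiable when at most one source is normal. Asymptotic variance formulas suggest that the sources can be separated once their distance from normality exceeds $n^{-1/2}$. This paper determines how large the distance has to be when the form of the departure is unknown. We use the chi-squared distance, whose first two terms are the Jarque–Bera combination of skewness and kurtosis, and let the sources range over a Sobolev class. For every fixed dimension and arbitrary, possibly unequal, distances we find the boundary of estimability with its exact constant. On one side of it, an affine equivariant projection pursuit estimate has parametric accuracy up to logarithms. On the other side, some group of sources cannot be separated essentially better than by guessing. The form of the boundary shows that sources which would be invisible alone can be found together, and that no method can keep the error in one component from affecting the search for the others.

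## 1. Introduction

Independent component analysis (ICA) starts from a random sample
$$\mathbf x_i=\boldsymbol\mu+\boldsymbol\Omega\mathbf z_i,\qquad i=1,\dots,n,$$
in which the $p$ components of $\mathbf z_i$ are standardized and independent. The unmixing matrix $\boldsymbol\Omega^{-1}$ is determined up to the order and signs of its rows exactly when at most one component is normal (Comon, 1994). We ask what replaces this condition when only $n$ observations are available.

Virta, Nordhausen and Oja (2015) enlarged the class of sources that cumulant methods can separate by using a weighted sum of squared skewness $\gamma^2$ and squared excess kurtosis $\kappa^2$ as a *projection index*. Their comparisons favoured the Jarque–Bera weights $\gamma^2/6+\kappa^2/24$, and favoured the *symmetric* search for all components over the *deflation-based* search for one at a time; see also Miettinen et al. (2015) and Virta et al. (2016). For nearly normal sources, their asymptotic variance for the element $(k,l)$ of the symmetric estimate reduces to
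$$\big\{(\gamma_k^2+\gamma_l^2)/2+(\kappa_k^2+\kappa_l^2)/6\big\}^{-1}.$$
Departures of size $\delta$ in these two cumulants thus give errors of order $1/(\sqrt n\,\delta)$. No finite set of cumulants sees every departure, however. Continuing the Jarque–Bera sum to all orders gives the chi-squared distance from normality, which up to a constant factor is the index of Friedman (1987).

For fixed but unknown source densities, root-$n$ consistent and efficient estimates are available (Samarov and Tsybakov, 2004; Chen and Bickel, 2006). The finite-sample results of Goyal et al. (2014) and Auddy and Yuan (2023) require a cumulant of bounded order to be bounded away from zero. Lee and Mesters (2024) give tests that remain valid near normality, and Xiao et al. (2026) study an overcomplete model that is identifiable but hard to estimate. Closest to our question are Sokol et al. (2014). They contaminate identically distributed normal sources with one fixed distribution and find a transition at contamination level $n^{-1/2}$. They leave open both other departures from normality and non-identical sources.

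Several of our tools come from minimax testing. The weighted quadratic statistics and random-sign priors below go back to Ermakov (1990) and Ingster; see Ingster and Suslina (2003). Searches over many independent channels are treated by Ingster and Lepski (2003) and Gayraud and Ingster (2012), and truncated second moments are used, for example, by Butucea and Ingster (2013). In ICA the channels form a continuum of dependent projections, and orthogonality ties the sources to each other. These two features determine the shape of the answer.

We know of no earlier result that gives even the order of the boundary when the departure is unknown. Here we find it exactly. Suppose, for instance, that the sources lie in a Sobolev ball of smoothness $s\ge1$ and radius $L$, and that at most one of them is closer than $\delta$ to the normal distribution. Then the critical distance is
$$\left\{\frac{(3p-2)(4s+1)^{1/(2s)}L^{1/s}}{2s+1}\,\frac{\log n}{n^2}\right\}^{s/(4s+1)}.\tag{1}$$
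If $\delta$ is at least $1+\epsilon$ times this value, the error $1/(\sqrt n\,\delta)$ is attainable up to logarithms. If it is at most $1-\epsilon$ times this value, no estimate is uniformly consistent, although $1/(\sqrt n\,\delta)$ is still polynomially small near the boundary.

Section 2 fixes the notation, and Section 3 gives the model and the main theorem. The estimate is constructed in Section 4 and the lower bound is stated in Section 5. Section 6 compares the thresholds in some special cases, and Section 7 contains a discussion. Proofs are collected in the Appendix.

## 2. Notation

The standard normal density and distribution function are $\phi$ and $\Phi$. For functions on $\mathbb R$ or $\mathbb R^p$, the symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $E_0$ denote the inner product, $L^2$ norm and expectation under the standard normal law. A *relative density* is a density with respect to that law. Euclidean and Frobenius norms are written $|\cdot|$, the standard basis vectors are $\mathbf e_k$, and $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

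We use two orthonormal bases: the normalized Hermite polynomials $H_q$, and the constant function together with
$$\psi_j(x)=\sqrt2\cos\{\pi j\Phi(x)\},\qquad j\ge1.$$
If a standardized variable $z$ has density $\phi(1+h)$, its squared distance from normality is
$$\|h\|^2=\sum_{q\ge3}\{EH_q(z)\}^2=\frac{\gamma^2}{6}+\frac{\kappa^2}{24}+\cdots.$$

For $|t|\le1$ let $T_tg(x)=Eg(tx+\sqrt{1-t^2}\,\zeta)$, with $\zeta$ standard normal. Then $T_tH_q=t^qH_q$, and for unit vectors $E_0[g(\mathbf u^T\mathbf x)\mid\mathbf v^T\mathbf x]=T_{\mathbf u^T\mathbf v}\,g(\mathbf v^T\mathbf x)$. We write $g^\sigma=T_{\sqrt{1-\sigma^2}}\,g$. Correspondingly, $P^\sigma$ is the law of $\sqrt{1-\sigma^2}\,\mathbf y+\sigma\boldsymbol\zeta$ when $\mathbf y\sim P$.

Throughout, $\lambda=\log n$, and inequalities are asserted for large $n$. Constants $c,C>0$ and $o(1)$ terms are uniform over the model defined next.

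## 3. Independent component model with weak sources

Fix $p\ge2$, $s\ge1$, $L>0$ and $0<c_0<1$. The vector $\boldsymbol\mu$ and the non-singular matrix $\boldsymbol\Omega$ are arbitrary.

**Assumption 1.** The components of $\mathbf z$ are independent and standardized, with densities $\phi(1+h_k)$.

**Assumption 2.** For each $k$, $\sum_{j\ge1}j^{2s}\langle h_k,\psi_j\rangle^2\le L^2$ and $1+h_k\ge c_0$.

**Assumption 3.** For each $k$, $\chi_k:=\|h_k\|\ge\delta_k$, where $0\le\delta_1\le\dots\le\delta_p$ may depend on $n$.

Assumption 2 puts the density of $\Phi(z_k)$ in a Sobolev ball and bounds it away from zero. Let $\mathcal H$ be the set of functions $h$ allowed by Assumptions 1 and 2. Let $\mathcal M_n$ be the model given by all three assumptions, which we suppose to be non-empty. Assumption 3 gives only lower bounds, so the sources need not be close to normal.

The two basic scales are
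$$r=n^{2/(4s+1)},\qquad \delta_*=\left\{\frac{4(4s+1)^{1/(2s)}L^{1/s}}{2s+1}\,\frac{\log n}{n^2}\right\}^{s/(4s+1)}.$$
Note that $\sqrt n\,\delta_*=r^{1/4+o(1)}$. We assume that the limits
$$\tau_k=\lim\Big(\frac{\delta_k}{\delta_*}\Big)^{4+1/s}\in[0,\infty],\qquad b_k=\lim\Big(1-\frac{\log\{\sqrt n(\delta_k\vee\delta_*)\}}{\log r}\Big)_+\in[0,\tfrac34]$$
exist, as they always do along a subsequence. The $b_k$ are non-increasing in $k$, and $b_k=3/4$ unless $\delta_k$ exceeds $\delta_*$ by a power of $n$.

**Definition 3.1.** For $2\le m\le p$ and $1\le a\le m$, the *search cost* and the *margin* are
$$K(a,m)=\sum_{i=1}^a(m-i)+a\sum_{l>m}b_l,\qquad M_m=\max_{1\le a\le m}\big\{\tau_{m-a+1}+\dots+\tau_m-K(a,m)\big\}.$$

These quantities have a simple interpretation. The hardest source at distance $\delta_k\asymp\delta_*$ oscillates so fast that it is visible only within an angle of about $1/r$ from its direction. There it supplies a likelihood ratio of about $r^{\tau_k}$. Suppose that $m$ sources remain to be found. Orthonormal $a$-tuples in their span form a manifold of dimension $\sum_{i\le a}(m-i)$. A source $l$ that has already been found may be located only to within $1/(\sqrt n\,\delta_l)$, which leaves $r^{b_l}$ further positions for each new vector. Thus $r^{K(a,m)}$ tuples must be examined.

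We measure the error of an estimate by $\operatorname{err}(\hat{\mathbf W})=\min_{\boldsymbol\Pi}|\boldsymbol\Pi\hat{\mathbf W}\boldsymbol\Omega-\mathbf I_p|$, where $\boldsymbol\Pi$ runs over the signed permutation matrices. Estimates and tests may be randomized.

**Theorem 3.1.**

*(i) Suppose that $M_m>0$ for all $m=2,\dots,p$. Then there is an affine equivariant estimate $\hat{\mathbf W}$ with the following property. With probability tending to one uniformly over $\mathcal M_n$, some $\mathbf G=\boldsymbol\Pi\hat{\mathbf W}\boldsymbol\Omega$ satisfies*
$$|\mathbf G-\mathbf I_p|=o(1)\qquad\text{and}\qquad |g_{kl}|\le\frac{(\log n)^{13}}{\sqrt{n(\chi_k^2+\chi_l^2)}},\quad k\ne l.$$

*(ii) Suppose that $M_m<0$ for some $m$. Then, for every sequence of estimates and every $\epsilon>0$,*
$$\limsup_{n\to\infty}\ \inf_{\mathcal M_n}\Pr\{\operatorname{err}(\hat{\mathbf W})\le\epsilon\}\le C\epsilon^{m(m-1)/2}.$$

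*(iii) Multivariate normality can be tested against $\mathcal M_n$ with both maximal error probabilities tending to zero if $M_p>0$. If $M_p<0$, their sum is at least $1-o(1)$ for every test.*

Up to the constant, the bound in (ii) is the probability of guessing a rotation of $m$ sources to within $\epsilon$.

**Remark 3.1.** The rate in (i) is optimal apart from the logarithm. The model contains sources with $\|h_j'\|\le C\delta_j$: take multiples of one smooth function when $\delta_j$ is small, and any admissible source otherwise. By (A2) below, rotating the plane $(k,l)$ through an angle $t$ then moves the law by at most $Ct(\delta_k+\delta_l)$ in Hellinger distance, and Le Cam's two-point argument applies.

## 4. Projection pursuit down to the boundary

Set aside $p+3$ blocks of $n_0=\lfloor n\lambda^{-1/4}\rfloor$ observations each. The remaining $n_1\sim n$ observations form the *main sample*.

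### 4.1. Restricting the search

Standardize all the data with the mean $\bar{\mathbf x}$ and the covariance matrix of block 1. Then express them in the basis obtained by orthonormalizing the first $p$ standardized observations of that block. The resulting vectors $\mathbf y_i=\hat{\mathbf B}(\mathbf x_i-\bar{\mathbf x})$ are affine invariant. Hence $\hat{\mathbf U}\hat{\mathbf B}$ is affine equivariant for any $\hat{\mathbf U}$ computed from them.

We have $\mathbf y_i=\mathbf O\hat{\mathbf S}_z^{-1/2}(\mathbf z_i-\bar{\mathbf z})$, where $\bar{\mathbf z}$ and $\hat{\mathbf S}_z$ are the mean and covariance matrix of the sources in block 1, and $\mathbf O$ is an orthogonal matrix determined by that block. In statements and proofs we use the coordinates in which $\mathbf O=\mathbf I_p$. The source directions are then the $\mathbf e_k$.

For an orthogonal $\mathbf V$ with rows $\mathbf v_l$ and for $\mathbf g\in\mathcal H^p$, let $P_{\mathbf V,\mathbf g}$ have relative density $\prod_l\{1+g_l(\mathbf v_l^T\mathbf x)\}$. Consider the noise levels $\omega=2^{-i}$, $1\le i\le\log_2n$. For each of them, form $\sqrt{1-\omega^2}\,\mathbf y_i+\omega\boldsymbol\zeta_i$ from block 2 and independent normal noise. Let $\hat P_\omega$ be a robust Hellinger estimate computed from these data over a minimal $1/n$-net of the family $\{P_{\mathbf V,\mathbf g}^\omega\}$. The property required of it is stated in (A7).

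**Definition 4.1.** Fix a $1/n$-net of the orthogonal group with at most $n^C$ points. The set $\mathcal C$ consists of those $\mathbf V$ in the net for which some $\mathbf g\in\mathcal H^p$ satisfies
$$d_H(P^\omega_{\mathbf V,\mathbf g},\hat P_\omega)\le\lambda^2/(\omega\sqrt n)\quad\text{for all the levels }\omega.$$
The rows of the matrices in $\mathcal C$ are called *candidates*.

For a unit vector $\mathbf u$, let $\phi(1+h_{\mathbf u})$ be the density of $\mathbf u^T\mathbf z$, and put $d(\mathbf u)=(1-\max_ku_k^2)^{1/2}$. The method is justified by the following inequality, which says that a visibly non-normal candidate is close to a source.

**Theorem 4.1.** *Under Assumptions 1 and 2, the following hold with probability tending to one.*

*(i) The set $\mathcal C$ contains a matrix $\mathbf V^0$ with $|\mathbf V^0-\mathbf I_p|\le1/n$.*

*(ii) Every candidate satisfies $d(\mathbf u)\,\|h_{\mathbf u}\|\le C\lambda^{10}/\sqrt n$.*

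*(iii) Every candidate with $|\mathbf u-\mathbf e_k|\le2/r$ satisfies $\|h_{\mathbf u}-h_k\|=o(\chi_k\vee\delta_*)$.*

Part (ii) is a stability version of the Darmois–Skitovich theorem. For stability results in terms of characteristic functions, see Mahvari and Kramer (2023). Our proof applies the Cauchy–Schwarz argument of Virta et al. (2015, Lemma A2) to the Hermite coefficients of smoothed log-densities.

### 4.2. Finding the strong components one at a time

For $0<\tau<\infty$ define
$$\delta(\tau)=\tau^{s/(4s+1)}\delta_*,\qquad R(\tau)=\Big\{\frac{(4s+1)L^2}{\delta(\tau)^2}\Big\}^{1/(2s)},\qquad w_j(\tau)=\Big\{1-\Big(\frac j{R(\tau)}\Big)^{2s}\Big\}_+.$$
Assume $M_p>0$, and put $\bar\tau_k=\tau_k\wedge p^2$. Since $K(a,m)<p^2$, positive margins remain positive when computed from the $\bar\tau_k$. Choose $\eta>0$ so that all these truncated positive margins are at least $2\eta$.

Let $\mathcal T$ be the set of the positive $\bar\tau_k$, and let $J=\lceil\max_{\tau\in\mathcal T}R(\tau)\rceil$. From a given block, compute
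$$\hat\chi(\mathbf u)=\Big\{\frac1{n_0(n_0-1)}\sum_{i\ne i'}\sum_{j=1}^J\psi_j(\mathbf u^T\mathbf y_i)\psi_j(\mathbf u^T\mathbf y_{i'})\Big\}_+^{1/2}.$$

The procedure accepts directions successively and gives each of them a *radius*. It ends when $p-1$ directions have been accepted.

**Step 1.** Using block 3, maximize $\hat\chi$ over the candidates satisfying $|\mathbf u^T\hat{\mathbf u}|\le1/2$ for every accepted $\hat{\mathbf u}$. If the maximum is at least $\lambda\delta_*$, accept the maximizer $\mathbf u$ with radius $\lambda^{11}/\{\sqrt n\,\hat\chi(\mathbf u)\}$ and repeat. Otherwise go to Step 2.

### 4.3. Finding the weak components jointly

From the main sample compute
$$Z_\tau(\mathbf u)=\frac{\sum_{i\ne i'}\sum_jw_j(\tau)\psi_j(\mathbf u^T\mathbf y_i)\psi_j(\mathbf u^T\mathbf y_{i'})}{n_1\{2\sum_jw_j(\tau)^2\}^{1/2}},\qquad D(\mathbf u)=\max_{\tau\in\mathcal T}\frac{Z_\tau(\mathbf u)_+^2}{2\log r}.$$
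An *$a$-frame* is an ordered tuple of $a$ distinct rows of one matrix in $\mathcal C$. Let $\mathcal F_a$ be a maximal $1/r$-separated set of $a$-frames, chosen as a function of $\mathcal C$.

**Step 2.** Suppose that $p-m$ directions have been accepted. A frame is *feasible* if $|\mathbf u_l^T\hat{\mathbf u}|\le\rho+2/r$ for each of its members $\mathbf u_l$ and each accepted $\hat{\mathbf u}$ with radius $\rho$. Look for $a\le m$ and a feasible frame in $\mathcal F_a$ such that
$$D(\mathbf u_1)+\dots+D(\mathbf u_a)\ge K(a,m)+\eta.\tag{2}$$
If there is none, the procedure fails. Otherwise take one such frame and compute $\hat\chi$ for its members from an unused block. Accept the member with the largest value, with radius $\lambda^{11}/(\sqrt n\,\delta_*)$, and repeat Step 2.

**Definition 4.2.** Orthonormalize the accepted directions in the order of acceptance, and complete them to the rows of an orthogonal matrix $\hat{\mathbf U}$. The estimate is $\hat{\mathbf W}=\hat{\mathbf U}\hat{\mathbf B}$.

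**Theorem 4.2.** *The following hold with probability tending to one, uniformly over $\mathcal M_n$.*

*(i) Each accepted direction lies within its radius $\rho$ of $\pm\mathbf e_k$ for an index $k$ not found earlier. Moreover, $\rho\le2\lambda^{12}/\{\sqrt n(\chi_l\vee\delta_*)\}$ for every index $l$ not found earlier.*

*(ii) Step 2 does not fail at any $m$ with $M_m>0$.*

*If instead the data are normal, then with probability tending to one no direction is accepted.*

## 5. Indistinguishable models

The lower bound combines two kinds of sources. The first $m$ oscillate rapidly. The others are smooth and skewed, or else so strong that they play no part. A smooth source is easy to detect, but it pins down its own direction only roughly, and this leaves more room in which to hide the oscillating sources.

**Theorem 5.1.** *Suppose that $M_m<0$. There are priors, giving $\mathcal M_n$ probability tending to one, under which $\boldsymbol\mu=\mathbf 0$, $\boldsymbol\Omega$ is orthogonal and $|\boldsymbol\Omega-\mathbf I_p|\le C/\lambda$, with the following property. The marginal law of the sample is within $o(1)$ in total variation of the law of a sample from a product distribution whose first $m$ coordinates are standard normal. Sources with $k\le m$ and $\delta_k\equiv0$ may be taken exactly normal.*

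The approximating law is invariant under rotations of its first $m$ coordinates. This is what gives part (ii) of Theorem 3.1.

## 6. Comparison of the thresholds

### 6.1. Sources of equal strength

Suppose that each $\delta_k$ is either zero or $\delta(\tau)$. Then all $b_k$ equal $3/4$, and
$$K(a,m)/a=m-\tfrac12(a+1)+\tfrac34(p-m).$$
Substituting this in Definition 3.1 gives the following.

**Corollary 6.1.** *Each task in the table is possible when $\tau$ is above the stated value and impossible when $\tau$ is below it.*

| Lower bounds on the distances | Detecting non-normality | Estimating $\boldsymbol\Omega^{-1}$ |
|---|---|---|
| All equal to $\delta(\tau)$ | $(p-1)/2$ | $(3p-4)/4$ |
| $\delta_1=0$, the others $\delta(\tau)$ | $p/2$ | $(3p-2)/4$ |
| $\delta_p=\delta(\tau)$, the others zero | $p-1$ | $1$ if $p=2$; never if $p\ge3$ |

The second row gives formula (1). The third row covers the setting of cluster identification, with one non-normal direction among normal ones.

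When $(3p-4)/4<\tau<p-1$, all $p$ sources can be recovered, even though a single source of the same strength among normal ones can be undetectable by any method. If Step 2 is restricted to $a=1$, which is deflation, the same proof gives recovery for $\tau>p-1$. At a given distance from normality, the sample size needed is asymptotically proportional to $\sqrt\tau$. For $p=2$, detecting a lone source therefore takes $\sqrt2$ times as many observations as separating two such sources.

For $p\ge3$, detection is strictly easier than estimation. In the first row the binding constraint for estimation is $m=2$, so a least favourable configuration has two oscillating sources and $p-2$ smooth ones.

### 6.2. Sources of unequal strength

**Corollary 6.2.** *(i) For $p=2$ the boundary of estimability is $\tau_1+\tau_2=1$.*

*(ii) Let $p=3$, $\delta_1=\delta_2=\delta(\tau)$ and $\delta_3=r^t\delta_*$ with $0<t<s$. Then the boundary is $\tau=\frac12+(\frac34-t)_+$.*

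In (ii) the third source is always found with a polynomially small error. That error still raises the threshold for the other two sources until $t$ reaches $3/4$. Propagation of error from one component to the next is usually seen as a weakness of deflation algorithms. Near the boundary it cannot be avoided by any estimate.

## 7. Discussion

Theorem 3.1 turns the condition of at most one normal source into $p-1$ explicit inequalities. When they hold, the pairwise form of the cumulant-based variance formulas persists, up to logarithms, with the complete chi-squared distance in place of its first two terms. When one of them is reversed, uniform consistency is lost altogether. Variance formulas for fixed sources give no warning of this transition.

The advantage of symmetric over deflation-based projection pursuit also takes a stronger form here. For fixed sources it is a difference in asymptotic variance, whereas near normality the pooled evidence in (2) reveals sources that could not be seen alone. There is a similar relation between joint and successive decoding in multiple-access channels (Cover and Thomas, 2006).

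Some questions remain. We have not treated the case $\min_mM_m=0$ or a growing dimension, and the power of the logarithm has not been optimized. The upper bound requires tails comparable to the normal ones, while the lower bound extends to any larger model. The estimate uses the parameters of the class and exhaustive searches. Its purpose is to locate the boundary, and a practical adaptive version would be of interest.

## Appendix

We begin with some elementary facts. Let $h=\sum\theta_j\psi_j\in\mathcal H$. Splitting $\sum|\theta_j|$ at $j\approx L/\|h\|$ gives the first bound below. Differentiating the series and using Hölder's inequality gives the second:
$$\|h\|_\infty\le C\|h\|^{1/2}\le C,\qquad\|(1+|x|)h'\|\le C\|h\|^{1-1/s}\le C.\tag{A1}$$
Since $\|g'\|^2=\sum_qq\langle g,H_q\rangle^2$ and $1-t^q\le q(1-t)$, we also have, for unit vectors $\mathbf u$ and $\mathbf v$,
$$\|g-g^\sigma\|\le\sigma\|g'\|,\qquad\|g(\mathbf u^T\mathbf x)-g(\mathbf v^T\mathbf x)\|\le|\mathbf u-\mathbf v|\,\|g'\|.\tag{A2}$$

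Let $P$ be the law of $\mathbf z$ and $f$ its density. By (A1), $\int(1+|\mathbf x|^2)|\nabla\sqrt f|^2\le C$. The Fisher information for affine perturbations is therefore bounded, and
$$d_H\{\operatorname{law}(\mathbf A\mathbf z+\mathbf b),P\}\le C(|\mathbf A-\mathbf I_p|+|\mathbf b|).\tag{A3}$$

For any $J\asymp\delta_*^{-1/s}$,
$$J=o(r),\qquad J=r^{1+o(1)},\qquad n\delta_*^2\asymp\sqrt{\lambda J},\qquad r\le n^{2/5}.\tag{A4}$$
For fixed $\tau$ and $R=R(\tau)$, Riemann sums give
$$\sum w_j\sim\frac{2sR}{2s+1},\qquad\sum j^{2s}w_j\sim\frac{2sR^{2s+1}}{(2s+1)(4s+1)},\qquad\sum w_j^2\sim\frac{8s^2R}{(2s+1)(4s+1)}.\tag{A5}$$
The constant in $\delta_*$ was chosen so that
$$\frac{2s+1}{4s+1}\,\frac{n^2\delta(\tau)^4}{R(\tau)}=2\tau\log r.\tag{A6}$$

### Proof of Theorem 4.1

By Chebyshev's inequality, $|\bar{\mathbf z}|+|\hat{\mathbf S}_z-\mathbf I_p|\le\sqrt{\lambda/n}$ with probability tending to one. Condition on such a block 1. By (A3), the remaining $\mathbf y_i$ are a sample from a law $\tilde P$ with $d_H(\tilde P,P)\le\lambda/\sqrt n$. The same bound holds after noise is added.

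We use the following result (Birgé, 2006; Baraud and Birgé, 2018). Given a finite family $\mathcal Q$ of laws and a sample of size $N$ from any law $Q$, there is an estimate $\hat Q\in\mathcal Q$ such that, for $t\ge1$ and with probability at least $1-e^{-t}$,
$$d_H^2(\hat Q,Q)\le C\big\{d_H^2(Q,\mathcal Q)+(\log\#\mathcal Q+t)/N\big\}.\tag{A7}$$

For $g\in\mathcal H$, the function $g^\omega$ is within $Ln^{-2}$ of its Hermite truncation at degree $4\lambda/\omega^2$. Together with (A3), this shows that the net at level $\omega$ has log-cardinality at most $C\lambda^2/\omega^2$. Take $t=\lambda$ in (A7). With probability tending to one,
$$d_H(\hat P_\omega,P^\omega)\le C\lambda^{9/8}/(\omega\sqrt n)\quad\text{for all the levels }\omega.$$
This and (A3) prove (i). The rest of the proof is deterministic on this event, and rests on a lemma.

**Lemma A1.** *Let $\mathbf V\in\mathcal C$ and $\vartheta_k=(1-\max_lv_{lk}^2)^{1/2}$. Then*
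$$\|h_k^\sigma\|\le C\lambda^5/(\sigma\sqrt n)\quad\text{for all }0<\sigma\le\vartheta_k.$$

To prove the lemma we may assume $\sigma\ge n^{-1/2}$. Let $\mathbf g$ accompany $\mathbf V$ in Definition 4.1, and fix a level $\omega>\sigma/2$. Put $f_j=\log(1+h_j^\omega)$ and $f_{jq}=\langle f_j,H_q\rangle$. The relative densities of $P^\omega$ and $P^\omega_{\mathbf V,\mathbf g}$ are bounded below, so
$$\Big\|\sum_jf_j(x_j)-\sum_l\log\{1+g_l^\omega(\mathbf v_l^T\mathbf x)\}\Big\|^2\le Cd_H^2(P^\omega,P^\omega_{\mathbf V,\mathbf g})\le\frac{C\lambda^4}{\omega^2n}.$$

Different Hermite degrees are orthogonal. In degree $q\ge3$, the functions $H_q(\mathbf v_l^T\mathbf x)$ are orthonormal and have inner products $v_{lj}^q$ with $H_q(x_j)$. By the Cauchy–Schwarz inequality, degree $q$ contributes to the left side at least
$$\sum_jf_{jq}^2-\sum_l\Big(\sum_jf_{jq}v_{lj}^q\Big)^2\ge\sum_jf_{jq}^2\Big(1-\sum_lv_{lj}^{2q-2}\Big)\ge f_{kq}^2\{1-(1-\vartheta_k^2)^{q-2}\}.$$
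The last factor is at least $\frac16\min(1,q\vartheta_k^2)$. With $q_0=\lambda^4/\sigma^2$ it follows that
$$\sum_{3\le q\le q_0}qf_{kq}^2\le\frac{C\lambda^8}{\sigma^2\omega^2n}.\tag{A8}$$

The higher degrees are negligible. As a Gaussian smoothing of a bounded function, $h_k^\omega$ is entire, and $|h_k^\omega(x+iy)-h_k^\omega(x)|\le C|y|/\omega$ for $|y|\le\omega$. Hence $f_k$ is analytic and bounded on a strip $|y|\le c\omega$. For $j=\lceil\lambda\rceil$, Cauchy's estimate gives $\|f_k^{(j)}\|_\infty\le(C\lambda/\sigma)^j$. Since $\|f_k^{(j)}\|^2=\sum_qq(q-1)\cdots(q-j+1)f_{kq}^2$,
$$\sum_{q>q_0}qf_{kq}^2\le(q_0/2)^{1-j}(C\lambda/\sigma)^{2j}\le q_0(C/\lambda^2)^j\le1/n.$$
Thus (A8) also holds with the sum taken over all $q\ge3$.

The function $h_k^\omega$ has no Hermite terms of degree below three, and $f_k'=(h_k^\omega)'/(1+h_k^\omega)$. Therefore
$$c\|(h_k^\omega)'\|^2\le\langle(h_k^\omega)',f_k'\rangle\le\|(h_k^\omega)'\|\Big(\sum_{q\ge3}qf_{kq}^2\Big)^{1/2}.$$
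Now $h_k^{2\omega}$ is obtained from $h_k^\omega$ by smoothing at a level of at most $2\omega$. By (A2),
$$\|h_k^\omega-h_k^{2\omega}\|\le2\omega\|(h_k^\omega)'\|\le C\lambda^4/(\sigma\sqrt n).$$
Sum this over the $O(\lambda)$ levels exceeding $\sigma/2$. Smoothing at level one gives zero, and $\|h_k^\omega\|$ decreases in $\omega$, so the lemma follows.

We turn to (ii). Let $\mathbf u$ be a row of $\mathbf V\in\mathcal C$ with $d=d(\mathbf u)>0$. If $\mathbf u$ attains $\max_lv_{lk}^2$, then $\vartheta_k\ge d$, and otherwise $\vartheta_k\ge|u_k|$. Hence $\vartheta_k\ge|u_k|\wedge d$ for all $k$.

For $|t|\le t_0$ we have $\|T_th_k\|\le|t/t_0|^3\|T_{t_0}h_k\|$. Using Lemma A1 with $\sigma=|u_k|\wedge(d/2)$ and $t_0=\sqrt{1-\sigma^2}$, we obtain
$$\|T_th_k\|\le\frac{C\lambda^5}{\sqrt n}\Big(1\vee\frac{|u_k|}d\Big)\quad\text{whenever }|t|\le\sqrt p\,|u_k|\text{ and }t^2\le1-d^2/2.\tag{A9}$$

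For a set $F$ of indices write $\ell_F=\prod_{k\in F}\{1+h_k(x_k)\}$. For a multi-index $\boldsymbol\alpha$ of degree $q$,
$$E_0\Big[\prod_kH_{\alpha_k}(x_k)\,\Big|\,\mathbf u^T\mathbf x\Big]=\binom q{\boldsymbol\alpha}^{1/2}\mathbf u^{\boldsymbol\alpha}H_q(\mathbf u^T\mathbf x).$$
Apply the Cauchy–Schwarz inequality in each degree, using $\sum_{\boldsymbol\alpha}\binom q{\boldsymbol\alpha}=p^q$. If $pu_k^2\le1$ for all $k\in F$, this gives
$$\big\|E_0[\ell_F\mid\mathbf u^T\mathbf x]-1\big\|^2\le\prod_{k\in F}\big(1+\|T_{\sqrt p\,u_k}h_k\|^2\big)-1.\tag{A10}$$

Put $\sigma_0=(d\wedge n^{-1/4})/(2p)$ and $A=\{k:|u_k|\ge\sigma_0\}$, and let $F$ be the complement of $A$. For $k\in A$, Lemma A1 and (A2) give
$$\chi_k\le\|h_k^{\sigma_0}\|+C\sigma_0\le C\lambda^5/(\sigma_0\sqrt n).$$
It follows that $\chi_k\chi_l\le C\lambda^{10}/(d\sqrt n)$ for $k,l\in A$. To see this, use the last bound for both factors if $d\ge n^{-1/4}$, and for one factor otherwise. Up to a remainder of norm at most $C\lambda^{10}/(d\sqrt n)$, the relative density of $P$ is therefore
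$$\ell_F+\sum_{k\in A}\ell_F\,h_k(x_k).$$

Take conditional expectations given $\mathbf u^T\mathbf x$. By (A9) and (A10), the first term gives a function within $C\lambda^5/(d\sqrt n)$ of one. For each of the other terms, condition first on $(\mathbf x_F,\mathbf u_A^T\mathbf x_A)$. This bounds the norm of its conditional expectation by $C\|T_th_k\|$, with $t=u_k/|\mathbf u_A|$. Since $|\mathbf u_F|^2\le d^2/8$, the bound (A9) applies, and (ii) follows.

For (iii), let $F$ consist of all indices other than $k$. The relative density of $P$ equals
$$\{1+h_k(\mathbf u^T\mathbf x)\}\ell_F+\{h_k(x_k)-h_k(\mathbf u^T\mathbf x)\}\ell_F.$$
Here $|u_l|\le d(\mathbf u)$ for $l\in F$. Condition on $\mathbf u^T\mathbf x$, and use (A9) and (A10) for the first term and (A1) and (A2) for the second:
$$\|h_{\mathbf u}-h_k\|\le C\lambda^5n^{-1/2}+C\chi_k^{1-1/s}/r.$$
This is $o(\chi_k\vee\delta_*)$ because $\delta_*^{-1/s}=o(r)$. ∎

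### Proof of Theorem 4.2

We need a tail bound with the correct constant.

**Lemma A2.** *Let $n_0\le N\le n$ and $J\asymp\delta_*^{-1/s}$. Let $\mathbf t_1,\dots,\mathbf t_N$ be i.i.d. vectors with at most $CJ$ coordinates, each bounded by $\sqrt2$. Suppose that they have mean $\boldsymbol\theta$ and covariance matrix at most $v\mathbf I$, where $1\le v\le C$. Let $\boldsymbol\Delta$ be diagonal, with $|\boldsymbol\Delta|=1$ and entries in $[0,CJ^{-1/2}]$. Then $Z=(\sqrt2N)^{-1}\sum_{i\ne i'}\mathbf t_i^T\boldsymbol\Delta\mathbf t_{i'}$ has mean $(N-1)\boldsymbol\theta^T\boldsymbol\Delta\boldsymbol\theta/\sqrt2$, and for $0\le x\le\lambda$*
$$\Pr\big\{|Z-EZ|>x+\lambda\sqrt{n/J}\,|\boldsymbol\theta|\big\}\le2\exp\Big\{-\frac{(1-o(1))x^2}{2v^2}\Big\}+e^{-c\lambda^2}.$$

To prove the lemma, put $\bar{\mathbf t}_i=\mathbf t_i-\boldsymbol\theta$ and $\mathbf s_i=\boldsymbol\Delta\sum_{i'\le i}\bar{\mathbf t}_{i'}$. Then
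$$Z-EZ=\frac{\sqrt2(N-1)}N\sum_i\boldsymbol\theta^T\boldsymbol\Delta\bar{\mathbf t}_i+\frac{\sqrt2}N\sum_i\bar{\mathbf t}_i^T\mathbf s_{i-1}.$$
The first sum has variance at most $Cn|\boldsymbol\theta|^2/J$ and terms bounded by $C|\boldsymbol\theta|$. By Bernstein's inequality, its contribution exceeds $\lambda\sqrt{n/J}|\boldsymbol\theta|$ in absolute value with probability at most $e^{-c\lambda^2}$.

Next, $E|\mathbf s_i|\le\sqrt{iv}$. The terms of $\mathbf s_i$ have norm at most $C$, and its variance in any direction is at most $CN/J$. The inequality of Bousquet (2002) gives
$$\Pr\{|\mathbf s_i|>\sqrt{iv}+t\}\le\exp\{-ct^2/(N/J+\sqrt N+t)\}.$$
Outside an event of probability $e^{-c\lambda^2}$, we thus have $|\mathbf s_i|\le\sqrt{iv}+\sqrt N/\lambda$ for all $i$.

The second term of the decomposition is a martingale. Stop it when this bound on $|\mathbf s_i|$ first fails. The stopped martingale has increments bounded by $B=C\sqrt{J/N}=o(1/\lambda)$, and predictable variation at most
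$$V=\frac{2v}{N^2}\sum_{i\le N}\big(\sqrt{iv}+\sqrt N/\lambda\big)^2=v^2\{1+o(1)\}.$$
The bound $2\exp\{-x^2/(2V+2Bx/3)\}$ of Freedman (1975) now proves the lemma. By (A4), the shift $\lambda\sqrt{n/J}|\boldsymbol\theta|$ is $o(1)$ whenever $|\boldsymbol\theta|\le C\lambda\delta_*$.

We now condition on blocks 1 and 2, including the added noise, and work on the event in the proof of Theorem 4.1.

*Moments of the features.* For a frame consider the vector $\mathbf t=(\psi_j(\mathbf u_l^T\mathbf y))_{j\le J,\,l\le a}$. Its second moment matrix is $\mathbf I$ under the standard normal law, and so it is at most $C\mathbf I$ under $P$. Passing from $P$ to $\tilde P$ changes this matrix by at most $CJd_H(\tilde P,P)=o(1)$ in operator norm. By the Cauchy–Schwarz inequality, it then changes the mean by at most $Cd_H(\tilde P,P)\le C\lambda/\sqrt n$.

*Accuracy of $\hat\chi$.* Put $\chi^J(\mathbf u)=(\sum_{j\le J}\langle h_{\mathbf u},\psi_j\rangle^2)^{1/2}\le\|h_{\mathbf u}\|$. Apply Lemma A2 with $\boldsymbol\Delta=J^{-1/2}\mathbf I$ and $N=n_0$. For $1\le x\le\lambda$, outside probability $3e^{-cx^2}$,
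$$\big|\hat\chi(\mathbf u)^2-|\boldsymbol\theta|^2\big|\le Cx\lambda^{-1/4}\delta_*^2+C\lambda^{5/4}n^{-1/2}|\boldsymbol\theta|.$$
Consequently,
$$\Pr\big\{|\hat\chi(\mathbf u)-\chi^J(\mathbf u)|>Cx^{1/2}\lambda^{-1/8}\delta_*\big\}\le3e^{-cx^2}.\tag{A11}$$

*Analysis of Step 1.* Take $x=\lambda$ in (A11). With probability tending to one, the error is $o(\lambda\delta_*)$ for all candidates simultaneously. An accepted $\mathbf u$ then has $\|h_{\mathbf u}\|\ge\hat\chi(\mathbf u)/2$, so by Theorem 4.1(ii) it lies within its radius of some $\pm\mathbf e_k$. The radii tend to zero, so the constraint on the inner products makes $k$ a new index.

For every index $l$ not yet found, the row $\mathbf v_l^0$ takes part in the maximization. Theorem 4.1(iii) and Assumption 2 give $\chi^J(\mathbf v_l^0)\ge(1-o(1))\chi_l-C\delta_*$. Hence $\chi_l\le2\{\hat\chi(\mathbf v_l^0)\vee\lambda\delta_*\}$. This proves the bound on the radii in Step 1. It also shows that all sources still unfound in Step 2 have $\chi_l\le2\lambda\delta_*$, which gives the bound on the radii in Step 2.

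*Counting frames.* Fix a set $F$ of $p-m$ indices, $m\ge2$, containing every $k$ with $\chi_k>2\lambda\delta_*$. Suppose that $F$ is the set found so far and that (i) has held up to this point. Then each feasible frame satisfies
$$|u_{lk}|\le\bar\rho_k:=\frac{4\lambda^{12}}{\sqrt n(\delta_k\vee\delta_*)}+\frac2r=r^{b_k-1+o(1)},\qquad k\in F,\ l\le a.\tag{A12}$$
The set of frames in $\mathcal F_a$ satisfying (A12) does not depend on the main sample.

Write such a frame as an $a\times p$ matrix $\mathbf U$, with columns $\mathbf U_F$ in $F$. Its other columns form the matrix $(\mathbf I_a-\mathbf U_F\mathbf U_F^T)^{1/2}\mathbf Q$, where $\mathbf Q$ is an $a\times m$ matrix with orthonormal rows. The map $(\mathbf Q,\mathbf U_F)\mapsto\mathbf U$ is Lipschitz, and $\mathbf Q$ ranges over a compact manifold of dimension $\sum_{i\le a}(m-i)$. The number of these frames is therefore at most
$$Cr^{\sum_{i\le a}(m-i)}\prod_{k\in F}(r\bar\rho_k)^a=r^{K(a,m)+o(1)}.\tag{A13}$$
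For the equality, note that the $m$ indices outside $F$ all have the maximal value $b_k=3/4$. Hence $\sum_{k\in F}b_k=\sum_{l>m}b_l$.

*Frames without signal.* We first show that Lemma A2 applies to these frames with $v=1+o(1)$. By (A1), $\|h_k\|_\infty=o(1)$ for $k\notin F$. The relative density of $\mathbf U\mathbf z$ at a point $\mathbf w$ is thus at most $(1+o(1))E_0[\ell_F\mid\mathbf U\mathbf x=\mathbf w]$. The conditional law of $\mathbf x_F$ is $N(\mathbf U_F^T\mathbf w,\mathbf I-\mathbf U_F^T\mathbf U_F)$. For $|\mathbf w|\le\lambda$, (A12) shows that this law is within $o(1)$ of the standard normal law in total variation, so the relative density is at most $1+o(1)$. The region $|\mathbf w|>\lambda$ adds at most $CJe^{-c\lambda^2}$ to the second moment matrix of $\mathbf t$. This proves the claim.

Call a frame *null* if all its members satisfy $\chi^J(\mathbf u_l)\le\lambda^{-1/16}\delta_*$. If a frame satisfies (2), there are $\tau^{(l)}\in\mathcal T$ and a non-negative unit vector $\boldsymbol\nu$, taken from a fixed set of at most $\lambda^C$ vectors, such that
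$$\sum_l\nu_lZ_{\tau^{(l)}}(\mathbf u_l)\ge(1-o(1))\sqrt{2\{K(a,m)+\eta\}\log r}.$$
The left side has the form treated in Lemma A2. For a null frame its mean is at most $Cn|\boldsymbol\theta|^2/\sqrt J=o(\sqrt\lambda)$. A given null frame obeying (A12) therefore satisfies (2) with probability at most $r^{-K(a,m)-\eta+o(1)}$. By (A13), with probability tending to one this happens for no such frame, for any $F$ or $a$.

On that event, the frame selected in Step 2 has a member with $\chi^J>\lambda^{-1/16}\delta_*$. Apply (A11) with $x=\lambda^{1/16}$ to its at most $p$ members and the unused block. With probability tending to one, the accepted member has $\|h_{\mathbf u}\|\ge\lambda^{-1/16}\delta_*/2$. By Theorem 4.1(ii), it lies within its radius of some $\pm\mathbf e_k$, and $k\notin F$ by (A12). Induction proves (i).

For normal data, $\chi^J$ vanishes identically. The same bounds with $F=\emptyset$ show that nothing is accepted.

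*Frames with signal.* For each non-empty set $A$ of indices with $\chi_k\le2\lambda\delta_*$, fix a frame $(\mathbf u_k)_{k\in A}$ in $\mathcal F_{\#A}$ within $1/r$ of $(\mathbf v_k^0)_{k\in A}$. Its members satisfy $|\mathbf u_k-\mathbf e_k|\le2/r$. It is therefore feasible whenever no index of $A$ has been found.

Let $k\in A$ and $\tau=\bar\tau_k>0$. Since $w_j\ge1-(j/R)^{2s}$,
$$\sum_jw_j(\tau)\langle h_k,\psi_j\rangle^2\ge\chi_k^2-\frac{\delta(\tau)^2}{4s+1},\qquad\text{where }\chi_k\ge(1-o(1))\delta(\tau).$$
By Theorem 4.1(iii), the feature means $\theta_j$ along $\mathbf u_k$ differ from the coefficients of $h_k$ by $o(\chi_k)$ in Euclidean norm. Hence $\sum_jw_j\theta_j^2\ge\{4s/(4s+1)-o(1)\}\delta(\tau)^2$. Now (A5) and (A6) give $EZ_\tau(\mathbf u_k)\ge(1-o(1))\sqrt{2\tau\log r}$. By Lemma A2 with $x=\lambda^{1/4}$, with probability tending to one $D(\mathbf u_k)\ge\bar\tau_k-o(1)$ for all members of these boundedly many frames.

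Suppose that $m$ indices are unfound and $M_m>0$. Choose $a$ attaining the truncated margin, and let $A$ consist of the $a$ largest unfound indices. Then
$$\sum_{k\in A}\bar\tau_k\ge\bar\tau_{m-a+1}+\dots+\bar\tau_m\ge K(a,m)+2\eta.$$
The frame fixed for $A$ satisfies (2), which proves (ii). ∎

### Proof of Theorem 5.1

*The prior.* Since $M_m<0$, we can choose $\tau_k'>\tau_k$, $k\le m$, such that
$$\sum_{k\in A}\tau_k'<K(\#A,m)\quad\text{for all non-empty }A\subset\{1,\dots,m\}.\tag{A14}$$
For a small fixed $\epsilon>0$ and independent uniform signs $\xi_{kj}$, put
$$h_k=\sum_j\xi_{kj}\beta_{kj}\psi_j,\qquad\beta_{kj}^2=(1-\epsilon)\frac{2s+1}{2s}\,\frac{\delta(\tau_k')^2}{R(\tau_k')}\,w_j(\tau_k').$$
At most $J\asymp\delta_*^{-1/s}$ terms are non-zero, and $\|h_k\|_\infty=o(1)$. By (A5) and (A6),
$$\|h_k\|^2\sim(1-\epsilon)\delta(\tau_k')^2,\qquad\sum_jj^{2s}\beta_{kj}^2\to(1-\epsilon)L^2,\qquad\frac{n^2}4\sum_j\beta_{kj}^4\sim t_k\log r,\tag{A15}$$
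where $t_k=(1-\epsilon)^2\tau_k'$. If $\delta_k\equiv0$, we may instead take $h_k=0$ and $\tau_k'=0$.

Fix smooth, compactly supported functions $g_1,g_2,g_3$ with $\langle g_i,H_q\rangle=1\{i=q\}$ for $0\le q\le3$. To standardize source $k$, subtract $\langle h_k,H_1\rangle g_1+\langle h_k,H_2\rangle g_2$ from $h_k$. Both coefficients have mean square at most $\max_j\beta_{kj}^2=o(1/n)$. For small $\epsilon$, the corrected function therefore belongs to $\mathcal H$ and has norm at least $\delta_k$, with probability tending to one. The correction changes the marginal law of the sample by $o(1)$ in total variation, and we ignore it from now on.

Give each source with $b_l=0$ any admissible law, and leave its coordinate unmixed. These coordinates are independent of the rest and do not contribute to $K(a,m)$, so they can be deleted. We may thus assume that all $b_l$ are positive. For $l>m$, put $\bar\delta_l=\delta_l\vee\delta_*$ and $h_l=\bar\delta_lg_3/\|g_3\|$. Then
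$$\sqrt n\,\bar\delta_l=r^{1-b_l+o(1)},\qquad\sqrt n\,\bar\delta_l\delta_*=r^{1-s-b_l+o(1)}\to0.\tag{A16}$$
In particular $\bar\delta_l\to0$, so $h_l\in\mathcal H$.

Let $\boldsymbol\Omega=\mathbf U^T$ with $\mathbf U=\exp\boldsymbol\Gamma$ and $\boldsymbol\Gamma$ skew-symmetric. The entries $\Gamma_{kl}$ with $k\le m$ and $k<l$ are independent and uniform on $[-\rho_l,\rho_l]$, where
$$\rho_l=1/\lambda\quad(l\le m),\qquad\rho_l=1/(\lambda\sqrt n\,\bar\delta_l)\quad(l>m).$$
The entries with both indices above $m$ are zero.

*Removing the smooth sources.* Suppose that $m<p$, and put
$$\ell=\prod_{k\le m}\{1+h_k(\mathbf u_k^T\mathbf x)\},\qquad\ell_0=\prod_{l>m}\{1+h_l(x_l)\},\qquad\pi_0=\|\ell_0-1\|_\infty\le C\bar\delta_p.$$
For $l>m$ we have $|\mathbf u_l-\mathbf e_l|\le|\boldsymbol\Gamma\mathbf e_l|\le C\rho_l$. By (A2), the relative density of an observation is within $o(n^{-1/2})$ of $\ell\ell_0$ in $L^2$. Since $\|\ell-1\|\le C\delta_*$, (A16) shows that it is also within $o(n^{-1/2})$ of the relative density
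$$(1-\pi_0)\ell+\pi_0\{1+(\ell_0-1)/\pi_0\}.$$
The corresponding laws of the sample differ by $o(1)$ in total variation.

The last density is obtained from $\ell$ by replacing the observation, with probability $\pi_0$, by a draw from a fixed law. The same operation turns the standard normal law into the law with relative density $\ell_0$, and it cannot increase total variation. In this case, and directly when $m=p$, it is enough to prove that $E_0|\Lambda-1|\to0$, where
$$\Lambda=E_{\boldsymbol\Gamma}\prod_{k\le m}\Lambda_k(\mathbf u_k),\qquad\Lambda_k(\mathbf u)=E_\xi\prod_{i=1}^n\{1+h_k(\mathbf u^T\mathbf x_i)\}.$$

*Truncation.* Fix $k$ and consider the univariate projected sample. Let $P_0$ be its normal law and let $dP_1=\Lambda_k\,dP_0$. We claim that
$$P_1(\Lambda_k>r^{\tau_k'})\to0.\tag{A17}$$
This is trivial if $h_k=0$.

Otherwise, let $\hat\xi_{ij}$ be the posterior mean of $\xi_{kj}$ after $i$ observations. The predictive relative density is $1+\sum_j\beta_{kj}\hat\xi_{ij}\psi_j$, which is $1+o(1)$ uniformly. The chain rule for relative entropy gives
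$$E_1\log\Lambda_k\le\{\tfrac12+o(1)\}\sum_{i<n}\sum_j\beta_{kj}^2E_1\hat\xi_{ij}^2.$$
Revealing all the other signs can only increase $E_1\hat\xi_{ij}^2$. Given those signs, let $p_\pm$ be the joint densities of $i$ observations when $\xi_{kj}=\pm1$. The second moment of the posterior mean is then
$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\{1+o(1)\}\,i\beta_{kj}^2.$$
By (A15), $E_1\log\Lambda_k\le\{t_k+o(1)\}\log r$.

For the lower tail, apply Lemma A2 with $N=n$ and $\Delta_{jj}$ proportional to $\beta_{kj}^2$. For every choice of signs, $Z$ has mean $\{1+o(1)\}\sqrt{2t_k\log r}$. Under $P_0$ it has mean zero, and $v=1$. Hence there is an event $\mathcal E$ with $P_1(\mathcal E)\to1$ and $P_0(\mathcal E)\le r^{-t_k+o(1)}$. For each fixed $t<t_k$,
$$P_1(\Lambda_k\le r^t)\le P_1(\mathcal E^c)+r^tP_0(\mathcal E)\to0.$$

Put $X=(\log\Lambda_k)_+/\log r$. Since $E_1(\log\Lambda_k)_-\le1/e$, the entropy bound gives $E_1X\le t_k+o(1)$. The lower tail bound gives $E_1(X\wedge t_k)\to t_k$. Thus $E_1(X-t_k)_+\to0$, and (A17) follows because $t_k<\tau_k'$.

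Define $\tilde\Lambda$ in the same way as $\Lambda$, with each $\Lambda_k$ replaced by $\Lambda_k1\{\Lambda_k\le r^{\tau_k'}\}$. Orthogonal projections are independent under the normal law. So (A17) gives $E_0\tilde\Lambda\to1$ and $E_0|\Lambda-\tilde\Lambda|\to0$. It remains to show that $E_0\tilde\Lambda^2\le1+o(1)$.

*The second moment.* Let $\mathbf U'=\exp\boldsymbol\Gamma'$ be an independent copy of $\mathbf U$. Put $\vartheta=r^{-1+\epsilon'}$ for a small fixed $\epsilon'>0$, and let $A=\{k\le m:|\mathbf u_k-\mathbf u_k'|\le\vartheta\}$. Bound the primed factors with $k\in A$ by their truncation levels, and drop all the other truncations. This gives
$$E_0\tilde\Lambda^2\le E_{\boldsymbol\Gamma,\boldsymbol\Gamma'}\Big[r^{\sum_{k\in A}\tau_k'}\,E_0\prod_{k\le m}\Lambda_k(\mathbf u_k)\prod_{l\le m,\,l\notin A}\Lambda_l(\mathbf u_l')\Big].\tag{A18}$$

We show that the inner expectation is at most $1+o(1)$, uniformly. Let $\tilde h_l$ be built from independent signs $\boldsymbol\xi'$, and put $\tilde\ell=\prod_{l\le m,\,l\notin A}\{1+\tilde h_l(\mathbf u_l'^T\mathbf x)\}$. The inner expectation equals
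$$E_{\xi,\xi'}\langle\ell,\tilde\ell\rangle^n\le E_{\xi,\xi'}\exp\{n\langle\ell-1,\tilde\ell-1\rangle\}.$$
In $\ell$ and $\tilde\ell$, products of two or more perturbations have norm $O(\delta_*^2)$. Since $n\delta_*^3\to0$, the exponent is $\boldsymbol\xi^T\mathbf B\boldsymbol\xi'+o(1)$, where $\mathbf B$ has the entries
$$n\beta_{ki}\beta_{lj}\langle\psi_i,T_t\psi_j\rangle,\qquad t=\mathbf u_k^T\mathbf u_l',\quad l\notin A.$$
Both $\mathbf U$ and $\mathbf U'$ are close to the identity and $l\notin A$, so all these correlations satisfy $1-t^2\ge\vartheta^2/2$.

Bessel's inequality and Mehler's formula give, pointwise,
$$\sum_{j\le J}\{T_t\psi_j(x)\}^2\le\sum_qt^{2q}H_q(x)^2=\frac{\exp\{t^2x^2/(1+t^2)\}}{\sqrt{1-t^4}}\le\frac C\vartheta e^{x^2/2}.$$
Integrate against $\phi$, using this bound for $|x|\le\lambda$ and the bound $2J$ elsewhere. We obtain $\sum_{j\le J}\|T_t\psi_j\|^2\le C\lambda/\vartheta$. Since $n^2\max\beta_{kj}^4\le C\lambda/J$, it follows that $|\mathbf B|^2\le C\lambda^2/(J\vartheta)\to0$. Replacing the signs by standard normal variables, first $\boldsymbol\xi$ and then $\boldsymbol\xi'$, can only increase the exponential moment. Therefore
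$$E\exp(\boldsymbol\xi^T\mathbf B\boldsymbol\xi')\le\det(\mathbf I-\mathbf B\mathbf B^T)^{-1/2}\to1.$$

Finally, we bound the probability that $A$ equals a given set $A_0$ of size $a\ge1$. Condition on $\boldsymbol\Gamma$ and on the entries of $\boldsymbol\Gamma'$ with both indices outside $A_0$. Let $\boldsymbol\Gamma'$ and $\boldsymbol\Gamma''$ be two completions that both give $A=A_0$. The rows in $A_0$ of $\exp\boldsymbol\Gamma'-\exp\boldsymbol\Gamma''$ have norm at most $2\vartheta$, and
$$|\exp\boldsymbol\Gamma'-\exp\boldsymbol\Gamma''-(\boldsymbol\Gamma'-\boldsymbol\Gamma'')|\le(C/\lambda)|\boldsymbol\Gamma'-\boldsymbol\Gamma''|.$$
By skew-symmetry, the rows in $A_0$ carry at least half of $|\boldsymbol\Gamma'-\boldsymbol\Gamma''|^2$. Hence $|\boldsymbol\Gamma'-\boldsymbol\Gamma''|\le C\vartheta$, and each of the remaining free entries is confined to an interval of length $C\vartheta$.

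There are $\sum_{i\le a}(m-i)$ such entries with both indices at most $m$, and $a$ in each column $l>m$. By (A16),
$$\Pr(A=A_0)\le(C\lambda\vartheta)^{\sum_{i\le a}(m-i)}\prod_{l>m}(C\vartheta/\rho_l)^a\le r^{-K(a,m)+p^2\epsilon'+o(1)}.$$
For small $\epsilon'$, (A14) shows that the non-empty sets $A$ contribute $o(1)$ to (A18). Thus $E_0\tilde\Lambda^2\le1+o(1)$, and $E_0|\Lambda-1|\to0$. ∎

### Proof of Theorem 3.1

(i) By Theorem 4.2, with probability tending to one $p-1$ directions are accepted. After relabelling and changing signs, the $k$th of them lies within its radius $\rho_k$ of $\mathbf e_k$. By construction, $\rho_1\le\dots\le\rho_{p-1}=o(1)$.

The $k$th row $\hat{\mathbf u}_k$ of $\hat{\mathbf U}$ is a smooth function of the first $k$ accepted directions, so $|\hat{\mathbf u}_k-\mathbf e_k|\le C\rho_k$. For $k<l\le p$ this gives
$$|\hat u_{kl}|\le C\rho_k,\qquad|\hat u_{lk}|=|\hat{\mathbf u}_l^T(\mathbf e_k-\hat{\mathbf u}_k)|\le C\rho_k.$$
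By Theorem 4.2(i), $\rho_k\le2\lambda^{12}/\{\sqrt n(\chi_k\vee\chi_l)\}$. The claim follows from $\hat{\mathbf W}\boldsymbol\Omega=\hat{\mathbf U}\hat{\mathbf S}_z^{-1/2}$, $|\hat{\mathbf S}_z-\mathbf I_p|\le\sqrt{\lambda/n}$ and $\chi_k\le L$.

(ii) Let $P_*$ be the approximating law of the sample in Theorem 5.1. Let $\mathbf Q$ be orthogonal and act only on the first $m$ coordinates. Replacing $\boldsymbol\Omega$ by $\mathbf Q\boldsymbol\Omega$ in the prior does not change the distance of the marginal law from $P_*$. Under the new prior, $\operatorname{err}(\hat{\mathbf W})\le\epsilon$ implies $\min_{\boldsymbol\Pi}|\boldsymbol\Pi\hat{\mathbf W}-\mathbf Q^T|\le2\epsilon$. Hence, uniformly in $\mathbf Q$,
$$\inf_{\mathcal M_n}\Pr\{\operatorname{err}(\hat{\mathbf W})\le\epsilon\}\le P_*\Big\{\min_{\boldsymbol\Pi}|\boldsymbol\Pi\hat{\mathbf W}-\mathbf Q^T|\le2\epsilon\Big\}+o(1).$$
Average over Haar distributed $\mathbf Q$. For each value of $\hat{\mathbf W}$, the event on the right confines $\mathbf Q$ to at most $2^pp!$ sets of diameter $4\epsilon$. Their total measure is at most $C\epsilon^{m(m-1)/2}$.

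(iii) If $M_p>0$, reject normality when the procedure accepts at least one direction, and apply Theorem 4.2. If $M_p<0$, apply Theorem 5.1 with $m=p$. ∎
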